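# One Interaction Order per Factor of the Horizon: The Sample Complexity of Certified Policy Improvement

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gain of a policy update is a sum of interaction terms among decisions. PPO keeps the first order, and the recent IAPO keeps the first two. It has not been known how many orders are worth keeping, or whether another use of the same data would do better. We settle both questions for partially observed environments in which an episode of mean length $H$ meets at most $S$ distinct hidden states where the action matters. Suppose the likelihood ratios of the update lie in $[\ell,W]$, and put $\varrho=\tanh(\frac S4\log\frac W\ell)$. With $n$ episodes of the current policy and $H^{k-1}\ll n\ll H^k$, **the minimax error for the gain is $\varrho^k$, up to an absolute constant factor**. An explicit reweighting of the first $k-1$ interaction terms attains it. Thus **each factor of $H$ in the data buys one interaction order, and no algorithm gets more**. Accuracy $\epsilon$ costs $H^{(1+o(1))\log(1/\epsilon)/\log(1/\varrho)}$ episodes. We assume no mixing, observability or state coverage, and the number of tasks and hidden states is unrestricted.

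**Keywords:** policy improvement, interaction effects, certified updates, partial observability, minimax rates

## 1 Introduction

An orchestrator of language-model agents makes many decisions before its task is scored, and it rarely observes the quantities that determine the score, such as whether the current draft is correct. Before replacing its policy, one would like to certify from the episodes already collected that the replacement is better (Thomas et al., 2015). Importance sampling can do this, but its variance grows exponentially with the horizon $H$ (Liu et al., 2018).

Expansions around the current policy offer an alternative. Trust-region methods use the first term (Kakade and Langford, 2002; Schulman et al., 2015), as does the Differences-in-Q estimator (Farias et al., 2022). Tang et al. (2020) add higher terms and prove convergence for policy changes of order $1/H$. Liu and Xiong (2026) interpret the terms as interactions among decisions, bound them by visit counts, and build IAPO on the first two. At fixed order, their remainder is also small only for changes of order $1/H$. They further show that rules which treat decisions separately can forfeit half of the gain. These results leave open whether interaction terms are the right statistics, and how far from the current policy any method can certify.

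The literature on evaluation with hidden state does not answer this. Guarantees that avoid exponential dependence on $H$ use mixing (Hu and Wager, 2023) or coverage and revealing conditions (Zhang and Jiang, 2024, 2025). Others have an exponent that grows with the rank of the dynamics (Dann et al., 2021) or the number of latent tasks (Kwon et al., 2024). Exponential lower bounds are known for history-dependent logging (Jajoo, 2026; Luo et al., 2026). A recent preprint (arXiv:2612.49488) studies which decisions exact derivatives determine, but not what those derivatives cost in samples.

We determine the minimax error for polynomial sample sizes. The controlling quantity is the number $S$ of *distinct* hidden situations in which an episode makes a consequential decision. Revisits are free: an orchestrator that cycles among a few situations has small $S$, however long it runs. Our contributions are as follows.

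- **A horizon-free expansion.** An explicit reweighting of the first $k-1$ interaction terms has error $O(\varrho^k)$. It converges for every pair of policies with two-sided bounded ratios, at a rate independent of $H$ (Theorem 3.1). It yields certificates from $O(H^{k-1})$ episodes (Theorem 3.3).
- **A matching lower bound.** With $o(H^k)$ episodes, no algorithm can determine the sign of a gain of size nearly $\varrho^k/2$ (Theorem 4.1). Hence the reweighted first-order objective is minimax optimal for $H\ll n\ll H^2$, the reweighted IAPO objective for $H^2\ll n\ll H^3$, and so on.
- **Sharp consequences.** We obtain the leading constant in the exponent of the sample complexity, and a superpolynomial separation between certified and uncertified learning. We also obtain a second, faster law for POMDPs with $S$ consequential states in total (Section 4.2).

The proofs use several classical ideas. The forest formula for Markov chains gives horizon-free bounds for real multiplicative perturbations (O'Cinneide, 1993), and bounds of that kind underlie horizon-free reinforcement learning (Li et al., 2021). We apply the formula to complex perturbations. Extrapolation through a zero-free region is familiar from Barvinok (2016). Our lower bound uses moment matching, as in Lepski et al. (1999) and Cai and Low (2011).

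## 2 Problem Formulation

### 2.1 Episodes with Hidden State

The sets of hidden states, observations and actions are finite but arbitrarily large. An episode starts at $x_1\sim d_0$. At step $t$ the policy sees $o_t\sim O(\cdot\mid x_t)$ and draws $a_t\sim\pi(\cdot\mid o_t)$. A kernel $P(\cdot\mid x_t,o_t,a_t)$ then either draws $x_{t+1}$ or ends the episode with a reward $R\in[0,1]$. We write $T$ for the number of steps and $J(\pi)=\mathbb E_\pi[R]$.

A hidden state $x$ is *sensitive* if $P(\cdot\mid x,o,a)$ depends on $a$ for some $o$. Let $\pi$ be the current policy and $\pi'$ a candidate.

**Assumption 2.1 (Horizon).** $\mathbb E_\pi[T\mid x_1=x]\le H$ for every $x$.

**Assumption 2.2 (Two-sided overlap).** $\ell\,\pi(a\mid o)\le\pi'(a\mid o)\le W\pi(a\mid o)$ for all $o,a$, where $0<\ell<1<W$.

**Assumption 2.3 (Distinct visits).** Every trajectory of positive probability under $\pi$ visits at most $S\ge1$ distinct sensitive states.

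The task, and any memory used by the policies, are part of the hidden state. Discounted problems are included: end the episode with probability $1/H$ per step and pay the reward of the last step.

The orchestration MDP of Liu and Xiong (2026) is also included, after rescaling its return. Their update with step $\eta<1$ has $\ell=1-\eta$ and $W=1+\eta$. If the full history or a step counter must be kept in the state, then $S$ can be as large as their visit count. Our results gain over theirs when situations recur.

### 2.2 Learning Objective

The learner knows $\pi,\pi',S,H,\ell,W$. It observes $(o_t,a_t)_{t\le T}$ and $R$ in $n$ independent episodes of $\pi$, and must estimate the gain $\Delta=J(\pi')-J(\pi)$.

We consider three nested classes of instances satisfying Assumptions 2.1 and 2.2.

- $\mathcal M_{\rm traj}$: Assumption 2.3 holds.
- $\mathcal M_{\rm task}$: at most $S$ sensitive states are reachable from each initial state. There may be any number of tasks.
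- $\mathcal M_{\rm all}$: there are at most $S$ sensitive states in total.

The *minimax error* $\mathcal E_n(\mathcal M)$ is the infimum of all $\epsilon$ for which some estimator satisfies $\Pr(|\hat\Delta-\Delta|\le\epsilon)\ge2/3$ on every instance of $\mathcal M$. Throughout,

$$\kappa=\frac W\ell,\qquad \eta=\max\{W-1,1-\ell\},\qquad \varrho=\tanh\frac{S\log\kappa}4=\frac{\kappa^{S/2}-1}{\kappa^{S/2}+1}.$$

## 3 Reweighted Interactions

### 3.1 A Horizon-Free Expansion

Let $\rho_t=\pi'(a_t\mid o_t)/\pi(a_t\mid o_t)$. The order-$m$ interaction of Liu and Xiong (2026), in its critic-free form, is

$$J^{(m)}=\mathbb E_\pi[e_mR],\qquad e_m=\sum_{t_1<\dots<t_m\le T}(\rho_{t_1}-1)\cdots(\rho_{t_m}-1).$$

These are the Taylor coefficients of $\omega\mapsto J(\pi_\omega)$, where $\pi_\omega=\pi+\omega(\pi'-\pi)$ (Lemma A.1). We re-expand this function in a variable $w$, defined by

$$\omega(w)=\frac{z-1}{(W-1)+(1-\ell)z},\qquad z=\Big(\frac{1+w}{1-w}\Big)^{2/S}.\tag{1}$$

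Then $\omega(0)=0$ and $\omega(\varrho)=1$. For $1\le m<k$, define

$$c_{m,k}=\sum_{j=m}^{k-1}\frac{\varrho^j-\varrho^{2k-j}}{1-\varrho^{2k}}\,[w^j]\,\omega(w)^m,\tag{2}$$

where $[w^j]$ extracts a Taylor coefficient. These weights depend only on $m,k,S,\ell,W$.

**Theorem 3.1 (Reweighted expansion).** *For every $k\ge1$,*

$$\Big|\Delta-\sum_{m=1}^{k-1}c_{m,k}J^{(m)}\Big|\le\epsilon_k:=\frac{C\varrho^k}{1-\varrho^{2k}},$$

*with $C=1$ on $\mathcal M_{\rm task}$ and $C=200$ on $\mathcal M_{\rm traj}$.*

For example, for the IAPO update and $k=3$, the objective $J^{(1)}+J^{(2)}$ is replaced by

$$\frac{\varrho-\varrho^5}{1-\varrho^6}\,\frac2{S\eta}\,J^{(1)}+\frac{\varrho^2-\varrho^4}{1-\varrho^6}\Big(\frac2{S\eta}\Big)^2J^{(2)}.$$

Both weights tend to $1$ as $S\eta\to0$.

### 3.2 Estimation

The statistic $Z_k=R\sum_{m=1}^{k-1}c_{m,k}e_m$ is unbiased for the reweighted sum. The horizon enters only through its variance.

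**Proposition 3.2 (Second moment).** *There is $C_1=C_1(S,\ell,W)$ such that*

$$\big(\mathbb E_\pi Z_k^2\big)^{1/2}\le\sigma_k:=\sqrt2\sum_{m=1}^{k-1}|c_{m,k}|\,(8\eta\sqrt H)^m\le(C_1H)^{(k-1)/2}.$$

### 3.3 Certified Update Selection

Let $\Pi$ be a finite set of candidates satisfying Assumption 2.2, fixed before the data are drawn.

**Algorithm 1 (Certification at order $k-1$).**

1. Draw $M=\lceil8\log(|\Pi|/\delta)\rceil$ batches of $N$ episodes from $\pi$.
2. For each candidate and episode, start from $e_0=1$ and $e_1=\dots=e_{k-1}=0$. At each step, set $e_m\leftarrow e_m+(\rho_t-1)e_{m-1}$ for $m=k-1,\dots,1$. Then form $Z_k$.
3. Let $L(\pi')$ be the median of the batch means of $Z_k$, minus $\epsilon_k+2\sigma_k/\sqrt N$.
4. Return the candidate $\hat\pi$ with the largest $L$ if that value is positive. Otherwise return $\hat\pi=\pi$.

**Theorem 3.3 (Certified selection).** *With probability at least $1-\delta$, both statements hold.*

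*(i) Safety. $L(\pi')\le J(\pi')-J(\pi)$ for every $\pi'\in\Pi$, so an accepted update strictly improves $J$.*

*(ii) Oracle inequality. $J(\hat\pi)\ge\max_{\pi'\in\Pi}J(\pi')-2\epsilon_k-4\sigma_k/\sqrt N$.*

## 4 Optimality

### 4.1 A Lower Bound for All Algorithms

Put $p=(1-\ell)/(W-\ell)$ and $\beta=p(1-p)$.

**Theorem 4.1 (Indistinguishable gains).** *Let $k\ge1$ and $\zeta\in(0,1)$. Put $D=4S(\beta\ell)^{-S}/(\zeta\varrho^k)$, and suppose $H\ge24D^2$. There are instances $M^+,M^-\in\mathcal M_{\rm task}$ with the same $\pi$ and $\pi'$, two actions, and at most $k+2$ tasks, such that:*

*(i) the gains of $\pi'$ are $\Gamma$ and $-\Gamma$, where $\Gamma\ge(1-\zeta)\varrho^k/2$;*

*(ii) every policy, including a history-dependent one, has opposite gains in $M^+$ and $M^-$;*

*(iii) the total variation distance $\mathrm{TV}_n$ between the laws of $n$ episodes of $\pi$ satisfies*

$$\mathrm{TV}_n^2\le288\,nH\,(6D^2/H)^{k+1}.$$

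For fixed $D$, the right side of (iii) is $O(n/H^k)$. Any rule that chooses between $\pi$ and $\pi'$ has expected regret at least $(1-\mathrm{TV}_n)\Gamma/2$ on one of the two instances. The loss of half the gain, which Liu and Xiong proved for rules that see only first-order information, therefore applies to every algorithm with $o(H^k)$ episodes.

### 4.2 The Minimax Error

**Theorem 4.2 (One order per factor of $H$).** *Fix $S,\ell,W,k$. Let $H\to\infty$ with $n/H^{k-1}\to\infty$ and $n/H^k\to0$. For $\mathcal M=\mathcal M_{\rm task}$ or $\mathcal M_{\rm traj}$,*

$$\frac{\varrho^k}2\le\liminf\mathcal E_n(\mathcal M)\le\limsup\mathcal E_n(\mathcal M)\le\min\{1,\epsilon_k\}.$$

The two sides differ by an absolute factor, uniformly in $S,\ell,W,k$. On $\mathcal M_{\rm task}$ this factor is below $4$, and it tends to $2$ as $\varrho^k\to0$.

The theorem identifies the largest trust region in which gains can be determined to accuracy $\epsilon$. Up to a constant factor in $\epsilon$, it is $S\log\kappa\le4\operatorname{artanh}(\epsilon^{1/k})$. It does not shrink with the horizon.

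**Corollary 4.3 (Exact exponent).** *Fix $S,\ell,W$. Let $n^\star$ be the least $n$ with $\mathcal E_n\le\epsilon$, for either class in Theorem 4.2. If $\epsilon\to0$ and $\log(1/\epsilon)=o(\log H)$, then*

$$\log n^\star=(1+o(1))\,\frac{\log H\,\log(1/\epsilon)}{\log(1/\varrho)}.$$

In particular, no sample bound is polynomial in both $H$ and $1/\epsilon$, even when $S=1$.

Call a learner *certified* if it starts from $\pi$, samples only from its current policy, and with probability at least $1-\delta$ makes only policy changes that strictly improve $J$.

**Corollary 4.4 (Price of certification).** *A learner that is certified on both instances of Theorem 4.1 changes its policy within $n$ episodes with probability at most $2\delta+\mathrm{TV}_n$.*

By contrast, a learner allowed to try $\pi'$ without a certificate finds the better of the two policies in $O(\Gamma^{-2})$ episodes, whatever $H$ is. Trial deployments, such as those that Liu and Xiong use to test their "leaps", can therefore save a superpolynomial factor.

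When the total number of sensitive states is bounded, a nonlinear function of the same interaction terms does better.

**Theorem 4.5 (Bounded total state count).** *Let $\ell=1-\eta$, $W=1+\eta$ and $4S\eta\le k\le S-2$. In the limit of Theorem 4.2,*

$$\frac12\Big(\frac{S\eta}{13k}\Big)^k\le\liminf\mathcal E_n(\mathcal M_{\rm all})\le\limsup\mathcal E_n(\mathcal M_{\rm all})\le2\Big(\frac{15S\eta}k\Big)^k.$$

## A Conventions and Basic Lemmas

When computing values, we replace termination with reward $R$ by a move to an absorbing outcome, which is $1$ with probability $R$ and $0$ otherwise. The hidden states and the two outcomes then form a finite Markov chain under each policy. We put $J^{(0)}=J(\pi)$.

**Lemma A.1 (Taylor coefficients).** *We have $\mathbb E_\pi(1+\vartheta)^T\le1/(1-\vartheta H)$ for $0\le\vartheta<1/H$. For small real $\omega$, $J(\pi_\omega)=\sum_{m\ge0}J^{(m)}\omega^m$.*

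*Proof.* Since $\binom Tj=\sum_{t\le T}\binom{T-t}{j-1}$, the Markov property and induction give $\mathbb E_\pi\binom Tj\le H^j$ from every starting state. The binomial theorem gives the first claim. By change of measure,

$$J(\pi_\omega)=\mathbb E_\pi\Big[R\prod_{t\le T}\big(1+\omega(\rho_t-1)\big)\Big].$$

For $\eta|\omega|H<1$, the first claim permits expanding the product term by term. ∎

We use the *forest formula* (Freidlin and Wentzell, 1984, Chapter 6, Lemma 3.3). Suppose a finite chain leaves a set $K$ almost surely from every state of $K$. A forest assigns one successor to each state of $K$, without creating a cycle. Its weight is the product of the corresponding transition probabilities. The probability of first leaving $K$ at $y$, starting from $x$, equals the weight of the forests in which $x$ leads to $y$, divided by the weight of all forests.

For real $s$, put $z=e^{s/S}$ and define $\omega$ by the first formula in (1). The likelihood ratio of $\pi_\omega$ to $\pi$ is

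$$1+\omega(\rho-1)=\frac{(W-\rho)+(\rho-\ell)z}{(W-1)+(1-\ell)z}>0.\tag{3}$$

So $\pi_\omega$ is a policy, and its chain has the same possible transitions as that of $\pi$. We call it the chain at parameter $s$ and write $G(s)$ for its value. Then $G(0)=J(\pi)$ and $G(S\log\kappa)=J(\pi')$.

A *positive sum of width $b$* is a finite sum $q(s)=\sum_jq_je^{\theta_js}$ with $q_j\ge0$ and $|\theta_j|\le b/2$. Widths add under products. For $b\le1$, $|\phi|<\pi$ and real $v,v_0$,

$$|q(v+i\phi)|\le q(v),\qquad \operatorname{Re}q(v+i\phi)\ge\cos(b\phi/2)\,q(v),\qquad q(v)\le e^{b|v-v_0|/2}q(v_0).\tag{4}$$

**Lemma A.2 (Exit probabilities).** *Let $K$ be a set of hidden states containing $b_KS$ sensitive states. The probabilities of leaving $K$ at $y$ from $x\in K$ have the form $h_{xy}(s)=p_{xy}(s)/q(s)$. Here $p_{xy}$ and $q=\sum_yp_{xy}\not\equiv0$ are positive sums of width $b_K$.*

*Proof.* Transitions from insensitive states do not depend on $z$. By (3), transitions from a sensitive state are nonnegative combinations of $1$ and $z$, divided by a common denominator. Every forest uses exactly one transition from each state, so these denominators cancel in the forest formula. What remains are polynomials in $z$ of degree at most $b_KS$ with nonnegative coefficients. Divide them by $z^{b_KS/2}$. ∎

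## B Proof of Theorem 3.1 (Reweighted Expansion)

We first extend $G$ to the strip $|\operatorname{Im}s|<\pi$ and bound its imaginary part on average. We then express the approximation error as an integral of that imaginary part.

For $\phi\in[\pi/2,\pi)$, let

$$\varpi(v)=\frac1{2\phi\cosh(\pi v/2\phi)}.$$

This probability density is the Poisson kernel of the strip $|\operatorname{Im}s|\le\phi$. If $U$ is bounded and harmonic on that strip and $U(\bar s)=U(s)$, then $U(v_0)=\int U(v+i\phi)\varpi(v-v_0)\,dv$ for real $v_0$.

### B.1 A Single Ratio

**Lemma B.1.** *Let $F=A/(A+B)$, where $A$ and $B$ are positive sums of width at most $1$, not both zero. Then $F$ is analytic for $|\operatorname{Im}s|<\pi$, and for every real $v_0$,*

$$\int|\operatorname{Im}F(v+i\phi)|\,\varpi(v-v_0)\,dv\le\frac12.$$

*Proof.* If $A$ or $B$ vanishes identically, $F$ is constant. Otherwise both have positive real part in the strip, by (4). So $r=\sqrt A/\sqrt B$ is analytic with positive real part, and $F=r^2/(1+r^2)$.

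The two functions

$$\frac1{r\pm i}=\frac r{1+r^2}\mp i(1-F)$$

have positive real part. Hence $|\operatorname{Im}F|\le U:=\operatorname{Re}\frac r{1+r^2}$.

The function $U$ is harmonic and symmetric under conjugation. It is bounded for $|\operatorname{Im}s|\le\phi$, because $(r/(1+r^2))^2=F(1-F)$ and $F$ is bounded there by (4). The integral is therefore at most $U(v_0)=\sqrt{F(v_0)(1-F(v_0))}\le1/2$. ∎

### B.2 The Value Function

**Lemma B.2.** *The function $G$ extends analytically to $|\operatorname{Im}s|<\pi$ and is bounded on each smaller strip. With $C$ as in Theorem 3.1, for every real $v_0$ and $\phi\in[\pi/2,\pi)$,*

$$\int|\operatorname{Im}G(v+i\phi)|\,\varpi(v-v_0)\,dv\le C/2.$$

*Proof.* On $\mathcal M_{\rm task}$, apply Lemma A.2 to the set of states reachable from each initial state. This writes $G$ as a convex combination of functions covered by Lemma B.1, which proves the claim with $C=1$.

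On $\mathcal M_{\rm traj}$, split the hidden states into strongly connected components. A *route* $\gamma$ lists the states at which a trajectory enters its successive components, followed by its outcome $R_\gamma\in\{0,1\}$. We keep only routes of positive probability. The probability $P_\gamma(s)$ of a route is an initial probability times one factor $h_{xy}(s)$ for each component, and

$$G=\sum_\gamma R_\gamma P_\gamma.$$

A trajectory can visit all states of a component before leaving it by any given exit. By Assumption 2.3, the widths $b_K$ along a route therefore sum to at most $1$. By (4), each factor is analytic in the strip and satisfies

$$|h_{xy}(v+i\phi)|\le\frac{h_{xy}(v)}{\cos(b_K\phi/2)}.\tag{5}$$

This gives analyticity and boundedness.

Call a component *large* if $b_K>1/2$. A route has at most one large component. Let $s=v+i\phi$ with $|v-v_0|\le1$.

*Routes without a large component.* By concavity of $\log\cos$, we have $\cos(b\pi/2)\ge2^{-b}$ for $0\le b\le1/2$. So (5) gives $|P_\gamma(s)|\le2P_\gamma(v)$. These routes contribute at most $2$ to $|G(s)|$.

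*Routes with a large component $K$.* Write $P_\gamma=h_{xy}Q_\gamma$, where $h_{xy}$ is the factor of $K$. Then $Q_\gamma=\tilde p/\tilde q$ for positive sums of width $b=1-b_K<1/2$.

Both $\tilde p(s)/\tilde p(v_0)$ and $\tilde q(s)/\tilde q(v_0)$ are averages of numbers $e^{\theta(s-v_0)}$ with $|\theta|\le b/2$. Since $|s-v_0|\le3.3$, both lie within $e^{1.65b}-1\le3b$ of $1$. By (4), the second has modulus at least $e^{-1/4}\cos(\pi/4)\ge1/2$. Therefore

$$|Q_\gamma(s)-Q_\gamma(v_0)|\le12b\,Q_\gamma(v_0).$$

If $b>0$, then (4), (5) and $\cos(b_K\pi/2)\ge b$ give $|h_{xy}(s)|\le e\,h_{xy}(v_0)/b$. Hence

$$|P_\gamma(s)-h_{xy}(s)Q_\gamma(v_0)|\le33P_\gamma(v_0).\tag{6}$$

If $b=0$, then $Q_\gamma$ is constant and (6) holds trivially.

At parameter $v_0$, let $\alpha_x$ be the probability of entering a large component at $x$, and let $V_y\in[0,1]$ be the value from $y$. Then $\sum_x\alpha_x\le1$. Summing over routes with a large component gives

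$$\sum_\gamma R_\gamma h_{xy}(s)Q_\gamma(v_0)=\sum_x\alpha_xF_x(s),\qquad F_x=\sum_yV_yh_{xy}.$$

Each $F_x$ is covered by Lemma B.1, with $A=\sum_yV_yp_{xy}$ and $B=\sum_y(1-V_y)p_{xy}$.

*Combining the routes.* We have shown that

$$|\operatorname{Im}G(s)|\le35+\sum_x\alpha_x|\operatorname{Im}F_x(s)|.$$

Since $\varpi\ge1/10$ on $[-1,1]$, Lemma B.1 gives

$$\int_{v_0-1}^{v_0+1}|\operatorname{Im}G(v+i\phi)|\,dv\le70+5=75.$$

This holds for every $v_0$. Tile the line by intervals of length $2$, starting from the centre of the kernel. As $\varpi$ is even and decreasing on $[0,\infty)$, the integral in the lemma is at most

$$150\sum_{j\ge0}\varpi(2j)\le150\Big(\frac1\pi+\frac14\Big)<100.\qquad∎$$

### B.3 The Error Formula

The map $s(w)=2\log\frac{1+w}{1-w}$ takes the unit disc conformally onto the strip $|\operatorname{Im}s|<\pi$, with $s(\varrho)=S\log\kappa$. Let $f(w)=G(s(w))=\sum_jf_jw^j$. By Lemma A.1,

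$$f_j=\sum_{m=1}^jJ^{(m)}\,[w^j]\,\omega(w)^m\qquad(j\ge1).$$

By (2), the error in Theorem 3.1 is the absolute value of

$$\mathcal L(f):=f(\varrho)-f_0-\sum_{j=1}^{k-1}\frac{\varrho^j-\varrho^{2k-j}}{1-\varrho^{2k}}f_j=\frac{\varrho^k}{1-\varrho^{2k}}\sum_{j\ge1}\big(\varrho^{|j-k|}-\varrho^{j+k}\big)f_j.$$

The second equality follows by comparing coefficients for $j<k$ and for $j\ge k$.

Let $\mathsf P(\theta)=\sum_{j\in\mathbb Z}\varrho^{|j|}e^{ij\theta}$ be the Poisson kernel of the disc at $\varrho$. Then

$$\varrho^{|j-k|}-\varrho^{j+k}=\frac1\pi\int_{-\pi}^\pi\mathsf P(\theta)\sin(k\theta)\sin(j\theta)\,d\theta.$$

The function $f^\phi(w)=G(\phi s(w)/\pi)$ is bounded on the disc and has real coefficients. Thus $\operatorname{Im}f^\phi(e^{i\theta})=\sum_jf^\phi_j\sin(j\theta)$ in $L^2$, and

$$\mathcal L(f^\phi)=\frac{2\varrho^k}{1-\varrho^{2k}}\cdot\frac1{2\pi}\int_{-\pi}^\pi\mathsf P(\theta)\sin(k\theta)\operatorname{Im}f^\phi(e^{i\theta})\,d\theta.$$

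By conformal invariance of harmonic measure, $\frac1{2\pi}\int\mathsf P\,|\operatorname{Im}f^\phi|$ is the integral in Lemma B.2 with $v_0=\phi s(\varrho)/\pi$. Hence $|\mathcal L(f^\phi)|\le\epsilon_k$. As $\phi\uparrow\pi$, the functions $f^\phi$ converge to $f$ locally uniformly, so $|\mathcal L(f)|\le\epsilon_k$. ∎

## C Proofs for the Algorithm

**Proof of Proposition 3.2.** Let $\omega$ be complex with $\eta|\omega|=r:=1/(8\sqrt H)$, and put $X_t=\prod_{t'\le t}(1+\omega(\rho_{t'}-1))$. Given the past, $\rho_t-1$ has mean zero and modulus at most $\eta$. Therefore

$$\mathbb E_\pi\big[|1+\omega(\rho_t-1)|^4\,\big|\,\text{past}\big]\le1+2r^2+(2r+r^2)^2\le1+\vartheta,\qquad\vartheta=\frac1{8H}.$$

So $|X_t|^4(1+\vartheta)^{-t}$, stopped at $T$, is a nonnegative supermartingale. Cauchy–Schwarz and Lemma A.1 give

$$\mathbb E_\pi|X_T|^2\le\big(\mathbb E_\pi(1+\vartheta)^T\big)^{1/2}\le2.$$

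Since $X_T=\sum_me_m\omega^m$, averaging over the argument of $\omega$ gives $\mathbb E_\pi e_m^2\le2(8\eta\sqrt H)^{2m}$. Minkowski's inequality yields the first bound.

For the second, choose $r_0\in(0,1)$, depending only on $S,\ell,W$, such that $|\omega(w)|\le1$ for $|w|\le r_0$. The fractions in (2) lie in $[0,1]$, so Cauchy's estimate gives $|c_{m,k}|\le kr_0^{-k}$. Thus

$$\sigma_k\le\sqrt2\,k^2r_0^{-k}\max\{1,8\eta\sqrt H\}^{k-1}.$$

This proves the bound for $k\ge2$, and $\sigma_1=0$. ∎

**Proof of Theorem 3.3.** By Chebyshev's inequality, a batch mean misses $\mathbb E_\pi Z_k$ by more than $2\sigma_k/\sqrt N$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-M/8}\le\delta/|\Pi|$.

A union bound and Theorem 3.1 show that, with probability at least $1-\delta$, every candidate satisfies

$$0\le J(\pi')-J(\pi)-L(\pi')\le2\epsilon_k+4\sigma_k/\sqrt N.$$

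The left inequality is (i). It implies $J(\hat\pi)-J(\pi)\ge\max_{\pi'}L(\pi')$, and the right inequality then gives (ii). ∎

## D Proof of Theorem 4.1 (Indistinguishable Gains)

### D.1 The Instances

There is one observation and there are two actions, $+$ and $-$. Set $\pi(+)=p$ and $\pi'(+)=Wp$. Then $\pi'(-)=\ell(1-p)$, so Assumption 2.2 holds.

At every step the action generates a move $m_t\in\{-1,0,1\}$. Action $+$ gives $m_t=1$ with probability $1-p$. Action $-$ gives $m_t=-1$ with probability $p$. Otherwise $m_t=0$. The moves $1$ and $-1$ thus have probabilities $(\beta,\beta)$ under $\pi$ and $(\beta W,\beta\ell)$ under $\pi'$.

A position $j_t\in\{1,\dots,S\}$ starts at $1$ and follows the moves, except that moves out of this range are blocked. Let

$$y_t=m_t-(j_{t+1}-j_t).$$

So $y_t$ is $1$ for a move blocked at the top, $-1$ for one blocked at the bottom, and $0$ otherwise.

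A task has a parameter $u\in[-1,1]$. Put $\lambda=D/H\le1/2$. If the task is unresolved and $y_t\ne0$, it is *resolved with result $y_t$* with probability $\lambda(1+uy_t)$. After resolution the chain waits in an insensitive state that remembers the result. In the analysis we keep generating $m_t,j_t,y_t$ after resolution, although they no longer affect the chain.

After each step the episode ends with probability $1/H$, independently of everything else. Let $Y$ be the result, with $Y=0$ if the task is still unresolved. Each task has at most $S$ sensitive states, and Assumption 2.1 holds.

To choose the tasks, put

$$\chi=\frac{\kappa^S-1}{\kappa^S+1}=\frac{2\varrho}{1+\varrho^2},\qquad \psi(u)=\frac{u+\chi}{1+\chi u}=\frac1\chi-\frac{\chi^{-2}-1}{u+1/\chi}.$$

We use Chebyshev's formula (Achieser, 1956, Chapter II). For $c>1$, the best uniform approximation of $1/(u+c)$ on $[-1,1]$ by polynomials of degree at most $k$ has error $(c-\sqrt{c^2-1})^k/(c^2-1)$. Taking $c=1/\chi$ shows that the corresponding error for $\psi$ is exactly $\varrho^k$.

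By the alternation theorem, there are $k+2$ points $u_i\in[-1,1]$ and real weights $\mu_i$ with

$$\sum_i|\mu_i|=1,\qquad\sum_i\mu_iu_i^j=0\quad(0\le j\le k),\qquad\sum_i\mu_i\psi(u_i)=\varrho^k.\tag{7}$$

In both instances, task $i$ has probability $|\mu_i|$ and parameter $u_i$. In $M^\pm$ the reward is Bernoulli with mean $(1\pm\operatorname{sign}(\mu_i)Y)/2$. Every policy therefore has value

$$\frac12\pm\frac12\sum_i\mu_i\,\mathbb E[Y\mid u_i],\tag{8}$$

which proves (ii).

### D.2 The Gain

First ignore the end of the episode. Under $\pi'$, the gambler's ruin formula gives result $1$ with probability

$$\frac{1+u}{(1+u)+(1-u)\kappa^{-S}+\lambda(1-u^2)\sum_{j=1}^{S-1}\kappa^{-j}}.$$

Deleting the last term of the denominator changes this by at most $2\lambda S$. So the mean result is within $4\lambda S$ of $\psi(u)$. The same formula with $\kappa$ replaced by $1$ shows that under $\pi$ the mean result is within $4\lambda S$ of $u$.

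One of $1+u$ and $1-u$ is at least $1$, and $S$ consecutive moves in that direction include a blocked move. Under either policy, each block of $S$ steps therefore resolves the task with probability at least $\lambda(\beta\ell)^S$. The mean resolution time is at most $S(\beta\ell)^{-S}/\lambda$. Hence the episode ends before resolution with probability at most

$$\frac{S(\beta\ell)^{-S}}{\lambda H}=\frac{\zeta\varrho^k}4.$$

Also $4\lambda S\le S/(6D)\le\zeta\varrho^k/4$, because $H\ge24D^2$. Thus $\mathbb E[Y\mid u]$ is within $\zeta\varrho^k/2$ of $\psi(u)$ under $\pi'$, and within $\zeta\varrho^k/2$ of $u$ under $\pi$. Now (7) and (8) give $\Gamma\ge(1-\zeta)\varrho^k/2$, which proves (i).

### D.3 The Information in One Episode

Reveal the moves to the learner, which can only increase total variation. The law of the length, actions and moves is the same for every task and for both instances. Given these, the mean of $Y$ is a polynomial in the task parameter:

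$$\Phi(u)=\sum_{t\le T}\lambda(y_t+u|y_t|)\,\Psi_t(u),\qquad\Psi_t(u)=\prod_{t'<t}\big(1-\lambda(|y_{t'}|+uy_{t'})\big).$$

We bound it on the complex circle $|u|=U:=\sqrt H/(\sqrt6D)$. Note that $U\ge2$ and $\lambda U=1/\sqrt{6H}$.

Put $\vartheta=2\lambda(1-\lambda)\operatorname{Re}u$, so $|\vartheta|\le2\lambda U$. For $y\in\{-1,0,1\}$, expanding the square and using $1+x\le e^x$ gives

$$|1-\lambda(|y|+uy)|^2\le\exp(-\vartheta y+\lambda^2U^2).$$

The sums $\sum_{t'<t}y_{t'}$ and $\sum_{t'<t}m_{t'}$ differ by at most $S$. Under $\pi$ the moves are independent, symmetric and bounded by $1$. Therefore

$$\mathbb E_\pi|\Psi_t(u)|^2\le\exp\big(2\lambda US+3\lambda^2U^2(t-1)\big)\le\exp\Big(1+\frac{t-1}{2H}\Big).$$

The length $T$ is independent of the moves, and $\Pr(T\ge t)\le e^{-(t-1)/H}$. Writing $\|\cdot\|_2$ for the $L^2$ norm under $\pi$, Minkowski's inequality gives

$$\|\Phi(u)\|_2\le\lambda(1+U)\sqrt e\sum_{t\ge1}e^{-(t-1)/(4H)}\le6\sqrt H.$$

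By Cauchy's formula, the coefficient of $u^j$ in $\Phi$ has $L^2$ norm at most $6\sqrt H\,U^{-j}$. In $\bar\Phi=\sum_i\mu_i\Phi(u_i)$, the terms of degree $j\le k$ cancel by (7). Hence

$$\|\bar\Phi\|_2^2\le\big(12\sqrt H\,U^{-k-1}\big)^2=144H\,(6D^2/H)^{k+1}.$$

Given the revealed data, the reward in $M^\pm$ is Bernoulli with mean $(1\pm\bar\Phi)/2$. The Hellinger affinity of one episode is therefore

$$\mathsf a=\mathbb E_\pi\sqrt{1-\bar\Phi^2}\ge1-\|\bar\Phi\|_2^2.$$

Affinities multiply over independent episodes, so $\mathrm{TV}_n^2\le1-\mathsf a^{2n}\le2n\|\bar\Phi\|_2^2$. This proves (iii). ∎

## E Proofs for Section 4.2

**Proof of Theorem 4.2.** If $n/H^{k-1}\to\infty$, the sample mean of $Z_k$ has vanishing variance by Proposition 3.2. Its bias is at most $\epsilon_k$ by Theorem 3.1. The estimator $0$ has error at most $1$. This proves the upper bound.

If $\mathrm{TV}_n<1/3$, no test identifies each of $M^+$ and $M^-$ with probability $2/3$. An estimator with error below $\Gamma$ would give such a test, so $\mathcal E_n\ge\Gamma$. For fixed $\zeta$ and $n=o(H^k)$, Theorem 4.1 gives $\mathrm{TV}_n\to0$. Letting $\zeta\downarrow0$ proves the lower bound. ∎

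**Proof of Corollary 4.3.** For the upper bound, take the least $k$ with $\epsilon_k\le\epsilon/2$. By Chebyshev's inequality, $\lceil12(C_1H)^{k-1}/\epsilon^2\rceil$ episodes suffice.

For the lower bound, take $\zeta=1/2$ and the largest $k$ with $\varrho^k/4>\epsilon$. Then $D=O(1/\epsilon)=H^{o(1)}$, so Theorem 4.1 applies. Error $\epsilon$ requires $\mathrm{TV}_n\ge1/3$, and hence

$$n\ge\frac1{2592H}\Big(\frac H{6D^2}\Big)^{k+1}.$$

In both cases $k=\log(1/\epsilon)/\log(1/\varrho)+O(1)$, and the logarithm of the bound is $(1+o(1))k\log H$. ∎

**Proof of Corollary 4.4.** Let $E$ be the event that the first policy change occurs within $n$ episodes. Both $E$ and the new policy are determined by $n$ episodes of $\pi$ and the learner's own randomness. Let $E_+\subseteq E$ be the event that the new policy has positive gain in $M^+$.

Certification on $M^+$ gives $\Pr_{M^+}(E\setminus E_+)\le\delta$. By Theorem 4.1(ii), certification on $M^-$ gives $\Pr_{M^-}(E_+)\le\delta$. So $\Pr_{M^+}(E_+)\le\delta+\mathrm{TV}_n$, and adding the two bounds proves the claim for $M^+$. The argument for $M^-$ is symmetric. ∎

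**Proof of Theorem 4.5.** For the lower bound, apply Theorem 4.1 with $S'=\lfloor S/(k+2)\rfloor\ge S/(6k)$ in place of $S$. Its instances have at most $S$ sensitive states in total. Since $\log\kappa\ge2\eta$ and $S\eta/k\le1/4$,

$$\tanh\frac{S'\log\kappa}4\ge\tanh\frac{S\eta}{12k}\ge\frac{S\eta}{13k}.$$

The proof of Theorem 4.2 now gives the lower bound.

For the upper bound, let $g(\omega)=J(\pi_\omega)$. Each transition probability from a sensitive state equals its value at $\omega=0$ times a factor $1+\xi\omega$ with $|\xi|\le\eta$. The forest formula for the whole chain gives $g=p_g/q_g$, where

$$q_g=\sum_F\alpha_FA_F,\qquad p_g=\sum_F\alpha_Fr_FA_F.$$

Here $(\alpha_F)$ is a probability vector, $r_F\in[0,1]$, and each $A_F$ is a product of at most $S$ such factors.

Let $\tilde g$ come from a second instance of $\mathcal M_{\rm all}$, with interaction terms $\tilde J^{(m)}$. Put

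$$Q=q_gq_{\tilde g},\qquad \Xi=p_gq_{\tilde g}-p_{\tilde g}q_g=Q\cdot(g-\tilde g).$$

The coefficient of $\omega^j$ in either polynomial has modulus at most $\binom{2S}j\eta^j$, and $Q(1)\ge(1-\eta)^{2S}$. We use this bound for the coefficients of $\Xi$ of degree at least $k$, and the product $Q\cdot(g-\tilde g)$ for the others. This gives

$$|g(1)-\tilde g(1)|\le(1-\eta)^{-2S}\Big[\sum_{j\ge k}\binom{2S}j\eta^j+(1+\eta)^{2S}\sum_{m=0}^{k-1}\big|J^{(m)}-\tilde J^{(m)}\big|\Big].\tag{9}$$

Estimate $J^{(0)},\dots,J^{(k-1)}$ by the sample means of $e_mR$, where $e_0=1$. By the proof of Proposition 3.2, all errors tend to $0$ in probability, uniformly over the class. Choose an instance of $\mathcal M_{\rm all}$ whose terms minimize the $\ell_1$ distance to these estimates to within $1/H$, and report its gain.

The last sum in (9) then tends to $0$ in probability, as does $|g(0)-\tilde g(0)|$. Finally, $4S\eta\le k\le S-2$ gives $\eta<1/4$ and $(1-\eta)^{-2S}\le e^k$. It also gives

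$$\sum_{j\ge k}\binom{2S}j\eta^j\le\frac{2(2S\eta)^k}{k!}\le2\Big(\frac{2eS\eta}k\Big)^k.$$

Since $2e^2<15$, the upper bound follows. ∎
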